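# THE BOOTSTRAP OF THE MEAN WITHOUT A FINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

Let $m$ points be resampled with replacement from $n$ independent observations on an arbitrary distribution $F$ on the line. The bootstrap law of the uncentered mean is shown to lie within expected Kolmogorov distance $12(m/n)^{1/2}$ of the law of the mean of $m$ observations. For every nondegenerate $F$ this is the exact order when $m$ is large and $m\le n$, and the sequences $m_n\to\infty$ giving almost sure consistency are determined. With the usual centering, the bootstrap along $m_n\to\infty$ is almost surely consistent for all nondegenerate $F$ with a finite $p$th moment, $1<p<2$, if and only if $m_n=O(n^{2-2/p})$. The $t$-statistic is also treated, and some counter-examples are constructed.

*Key words and phrases.* Bootstrap, resample size, heavy tails, convolution powers.

**1. Introduction.** Bickel and Freedman (1981, Theorem 2.1) prove that the bootstrap of Efron (1979) is almost surely valid for the mean and the $t$-statistic. They assume a finite positive variance, and let the sample size $n$ and the resample size $m$ grow in any manner. When $m=n$, their moment condition is necessary (Giné and Zinn, 1989), so it is natural to look for more when $m$ is smaller than $n$. The results available there require $m^2/n\to0$, or a limit law for the sums, or regular tails. The object of this paper is to remove such assumptions, and to find conditions which are necessary as well as sufficient.

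Section 2 treats the uncentered mean, with no moment condition. The bootstrap error is at most of order $(m/n)^{1/2}$, with an absolute constant. For each nondegenerate distribution, and all large $m\le n$, it is also at least of that order. The upper bound extends to random vectors, over Vapnik–Chervonenkis classes which are closed under translation. Section 3 determines the sequences $m_n\to\infty$ along which the error vanishes almost surely. The answer is the same for all nondegenerate distributions.

Section 4 returns to the centered and studentized pivots of Bickel and Freedman, for nondegenerate distributions with a finite mean. Their second moment can be lowered to a $p$th moment, $1<p<2$, exactly when $m_n=O(n^{2-2/p})$. That section also identifies the distributions for which the centered bootstrap is consistent in probability whenever $m_n\to\infty$ and $m_n/n\to0$. Section 5 has counter-examples, and Section 7 has the technical lemmas. Throughout, the law being estimated is the one at sample size $m$.

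The closest earlier results are those of Arcones and Giné (1989), Hall and LePage (1996), and Bickel, Götze and van Zwet (1997). They are discussed in Section 6.

**2. Bootstrapping the uncentered mean.** Let $X_1,X_2,\dots$ be independent with distribution $F$. The first $n$ have empirical distribution $F_n$, average $\mu_n$, and variance $s_n^2=n^{-1}\sum_{i\le n}(X_i-\mu_n)^2$. Draw $m$ times with replacement from these $n$ points, and write $\mu_m^*$ and $s_m^*$ for the average and standard deviation of the draws. Probability given the data is denoted by $P^*$.

Let $G^{(m)}$ be the $m$-fold convolution of $G$, and $\|\cdot\|$ the sup norm on distribution functions. The error to be studied is

$$D_{mn}=\sup_x|P^*\{\mu_m^*\le x\}-P\{\mu_m\le x\}|=\|F_n^{(m)}-F^{(m)}\|.$$

Put $q=1-\max_xP\{X_1=x\}$. Thus $F$ is nondegenerate when $q>0$, and $q=1$ for continuous $F$. The letters $c$ and $C$ stand for positive absolute constants, while $C_F$ may depend on $F$.

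THEOREM 2.1. *Let $F$ be any distribution on the line, and $m,n$ any positive integers.*

(a) *$ED_{mn}\le12(m/n)^{1/2}$, and $P\{D_{mn}>(12+t)(m/n)^{1/2}\}\le e^{-t^2}$ for $t\ge0$.*

(b) *If $q\min(m,n)\ge1$, then $ED_{mn}\ge c\min\{1,(m/n)^{1/2}\}$.*

(c) *If $qm\ge1$ and $m\le n$, there is a distribution $G$ with $dG/dF\le2$ such that any estimator of the $m$-fold convolution, based on $n$ observations, has expected sup norm error at least $c(m/n)^{1/2}$ under $F$ or under $G$.*

The difficulty in (a) comes from ties. Once $m$ is much larger than $\sqrt n$, the resample contains many repeated points, which a sample from a continuous $F$ never does. The proof removes the repetitions one layer at a time. It will be given in $R^k$, because the $t$-statistic requires this.

Call a class $\mathcal A$ of Borel sets in $R^k$ *admissible with constant* $\gamma\ge1$ if it has the following three properties.

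- Translates of members are members.
- There is a countable subclass such that the indicator of each member is a pointwise limit of a sequence of indicators from the subclass.
- For all $K$, all points $z_1,\dots,z_K$, and independent fair signs $\epsilon_i$,

$$E\sup_{A\in\mathcal A}\Big|\sum_{i=1}^K\epsilon_i1_A(z_i)\Big|\le\gamma K^{1/2}.\tag{2.1}$$

The second property only ensures measurability. A class of Vapnik–Chervonenkis dimension $v\ge1$ satisfies (2.1) with $\gamma=Cv^{1/2}$; see Devroye and Lugosi (2001, Chapters 3 and 4). The half-lines $(-\infty,x]$ are admissible with $\gamma=2$, by ordering the $z_i$ and using Doob's $L_2$ inequality. Write $\|G-H\|_{\mathcal A}=\sup_{A\in\mathcal A}|G(A)-H(A)|$.

PROPOSITION 2.1. *Fix $n$ points in $R^k$, not necessarily distinct, with empirical distribution $F_n$. For $m\le n$, let $U_{mn}$ be the law of the sum of $m$ draws without replacement. If $\mathcal A$ is admissible with constant $\gamma$, then*

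$$\|F_n^{(m)}-U_{mn}\|_{\mathcal A}\le3\gamma(m/n)^{1/2}.$$

PROOF. Put $\rho=m/n$. We may assume $\rho\le1/9$, since otherwise the bound exceeds 1. Let $Y_1,\dots,Y_n$ be the points in random order. For positive integers $\nu=(\nu_1,\dots,\nu_L)$ with sum $m$, let $P_\nu$ be the law of $\sum_j\nu_jY_j$. The order of the parts $\nu_j$ is immaterial, and $P_{(1,\dots,1)}=U_{mn}$.

Suppose that exactly $b\ge1$ parts exceed 1, say $\nu_1,\dots,\nu_b$. Form $\nu'$ by splitting each of these into two parts, $1$ and $\nu_j-1$. We claim that

$$\|P_\nu-P_{\nu'}\|_{\mathcal A}\le\gamma(8b/L)^{1/2}.\tag{2.2}$$

To see this, let $K=\lfloor L/b\rfloor\ge L/(2b)$ and $S=Y_1+\dots+Y_L$. For $1\le i\le K$ put

$$Z_i=\sum_{j=1}^b(\nu_j-1)Y_{(i-1)b+j},\qquad Z_i'=\sum_{j=1}^b(\nu_j-1)Y_{L+(i-1)b+j}.$$

No subscript exceeds $2m\le n$. For each $i$, the law of $S+Z_i$ is $P_\nu$, and the law of $S+Z_i'$ is $P_{\nu'}$. Average over $i$, and observe that $A-S\in\mathcal A$ whatever the value of $S$. This gives

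$$|P_\nu(A)-P_{\nu'}(A)|\le K^{-1}E\sup_{B\in\mathcal A}\Big|\sum_{i=1}^K\{1_B(Z_i)-1_B(Z_i')\}\Big|.$$

The right side does not involve $S$. The $2K$ blocks of subscripts are disjoint, so interchanging $Z_i$ and $Z_i'$ for any set of $i$ preserves the joint law of the $Z$'s. Independent fair signs may therefore be inserted in the sum. By (2.1), used twice, the right side is at most $2\gamma K^{-1/2}$. This proves (2.2).

Now let $\nu$ list the positive multiplicities of the indices in $m$ draws with replacement. By symmetry, $F_n^{(m)}=EP_\nu$. Let $L_r$ be the number of parts of $\nu$ which are at least $r$. Split repeatedly until all parts equal 1. Just before the $r$th splitting there are at least $L_1$ parts, of which $L_{r+1}$ exceed 1. Hence

$$\|P_\nu-U_{mn}\|_{\mathcal A}\le\gamma\sum_{r\ge2}(8L_r/L_1)^{1/2}.$$

Here $EL_r\le n\binom mrn^{-r}\le m\rho^{r-1}/r!$. Also $m^2\le L_1\sum\nu_j^2$ and $E\sum\nu_j^2=m+m(m-1)/n$, so $E(1/L_1)\le(1+\rho)/m$. By the Schwarz inequality,

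$$\|F_n^{(m)}-U_{mn}\|_{\mathcal A}\le\gamma\{8(1+\rho)\}^{1/2}\sum_{r\ge2}\Big(\frac{\rho^{r-1}}{r!}\Big)^{1/2}\le\frac{2(1+\rho)^{1/2}}{1-(\rho/3)^{1/2}}\,\gamma\rho^{1/2}\le3\gamma\rho^{1/2}.\qquad\square$$

PROOF OF THEOREM 2.1, *Part a.* Let $F$ be a distribution on $R^k$, let $\mathcal A$ be admissible, and put $D_{mn}(\mathcal A)=\|F_n^{(m)}-F^{(m)}\|_{\mathcal A}$. We show that for every $n_0$,

$$ED_{mn_0}(\mathcal A)\le6\gamma(m/n_0)^{1/2},\qquad P\Big\{\sup_{n\ge n_0}D_{mn}(\mathcal A)>(6\gamma+t)(m/n_0)^{1/2}\Big\}\le e^{-t^2}.\tag{2.3}$$

Only $m\le n_0$ needs proof. Following Hoeffding (1963), form $K=\lfloor n_0/m\rfloor\ge n_0/(2m)$ disjoint blocks of size $m$ from the first $n_0$ observations. Let $H$ be the empirical distribution of the block sums, and $Z=\|H-F^{(m)}\|_{\mathcal A}$. Symmetrization and (2.1) give $EZ\le2\gamma K^{-1/2}\le3\gamma(m/n_0)^{1/2}$. Changing one block changes $Z$ by at most $1/K$, so $E\exp\{\lambda(Z-EZ)\}\le\exp\{\lambda^2/(8K)\}$ (McDiarmid, 1989).

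Let $\mathcal S_n$ be the $\sigma$-field of events which are symmetric in the first $n$ observations. For $n\ge n_0$ we have $U_{mn}(A)=E\{H(A)\mid\mathcal S_n\}$. So Proposition 2.1 gives

$$D_{mn}(\mathcal A)\le3\gamma(m/n_0)^{1/2}+E(Z\mid\mathcal S_n).$$

The last term is a reversed martingale. Apply Doob's inequality to its exponential and optimize in $\lambda$: the chance that it ever exceeds $EZ+y$ is at most $\exp(-2Ky^2)$. Taking $y=t(m/n_0)^{1/2}$ completes (2.3). For half-lines, $6\gamma=12$.

*Part b.* Let $N=\min(m,n)$, and take $g,\phi,f$ and $c_0$ from Lemma 7.1. Put $Z=\int\phi\,d(F_n^{(m)}-F^{(m)})$. Integration by parts shows that $|Z|\le D_{mn}$. Hence

$$c_0\le f'(0)=E\Big\{Z\sum_{i=1}^ng(X_i)\Big\}\le(ED_{mn}^2)^{1/2}\Big(\frac n{16N}\Big)^{1/2}.$$

Thus $ED_{mn}^2\ge cN/n$. By part (a) and the bound $D_{mn}\le1$, we have $ED_{mn}^4\le C(N/n)^2$. Now use Hölder's inequality, $ED_{mn}^2\le(ED_{mn})^{2/3}(ED_{mn}^4)^{1/3}$.

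*Part c.* In Lemma 7.1 take $G=G_\tau$ with $\tau=\frac12(m/n)^{1/2}$. The likelihood ratio for $n$ observations has second moment at most $e^{1/4}$, so the two product laws are within $1/2$ in total variation. By the triangle inequality, the two risks add to at least $\frac12\|G^{(m)}-F^{(m)}\|\ge c_0\tau/2$. □

The upper bound can be made simultaneous in $m$, in any dimension.

THEOREM 2.2. *Let $F$ be any distribution on $R^k$, and let $\mathcal A$ be admissible with constant $\gamma$. Then $ED_{mn}(\mathcal A)\le6\gamma(m/n)^{1/2}$. For all $m_0$, $n_0$ and $t\ge0$,*

$$P\{D_{mn}(\mathcal A)>(29\gamma+4t)(m_0/n_0)^{1/2}\text{ for some }m\le m_0,\ n\ge n_0\}\le2e^{-t^2}.$$

PROOF. The first claim is in (2.3). Convolving with a probability does not increase $\|\cdot\|_{\mathcal A}$, so $D_{mn}(\mathcal A)$ is subadditive in $m$. Let $2^J\le m_0<2^{J+1}$. By binary expansion, $D_{mn}(\mathcal A)\le\sum_{i=0}^JD_{2^{J-i},n}(\mathcal A)$ for all $m\le m_0$. Apply (2.3) to the $i$th term, with $t+i$ in place of $t$. Finally,

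$$\sum_{i\ge0}(6\gamma+t+i)2^{-i/2}\le29\gamma+4t,\qquad\sum_{i\ge0}e^{-(t+i)^2}\le2e^{-t^2}.\qquad\square$$

For closed half-spaces in $R^k$, the expected error is therefore at most $C(km/n)^{1/2}$. No estimator has a better worst-case order when $km\le n$. Indeed, the $m$-fold convolutions of $N(\theta,I)$ and $N(\theta',I)$ are at half-space distance $2\Phi(\sqrt m\,|\theta-\theta'|/2)-1$, and the minimax error for a normal mean is of order $(k/n)^{1/2}$ in probability.

**3. Almost sure convergence.** Return to the line, and let the resample size be an arbitrary sequence $m_n$. No monotonicity is assumed. Put

$$r_j=\max\{m_n/n:2^j\le n<2^{j+1}\}.$$

THEOREM 3.1. *Suppose $F$ is nondegenerate and $m_n\to\infty$.*

(a) *$D_{m_nn}\to0$ in probability if and only if $m_n/n\to0$.*

(b) *$D_{m_nn}\to0$ almost surely if and only if*

$$\sum_j\exp(-\epsilon/r_j)<\infty\quad\text{for every }\epsilon>0.\tag{3.1}$$

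Condition (3.1) holds if $m_n=o(n/\log\log n)$. When $m_n/n$ is asymptotic to a nonincreasing sequence, the two conditions are equivalent, because the terms of a convergent monotone series are $o(1/j)$.

PROOF. Part (a) is immediate from Theorem 2.1(a, b).

*Sufficiency in (b).* This holds for any admissible class. Condition (3.1) forces $r_j\to0$. Use Theorem 2.2 with $n_0=2^j$, with $t=(\epsilon/r_j)^{1/2}$, and with $m_0$ the largest $m_n$ for $2^j\le n<2^{j+1}$. Except with probability $2\exp(-\epsilon/r_j)$, all errors in this range of $n$ are at most $29\gamma(2r_j)^{1/2}+4(2\epsilon)^{1/2}$. Apply the Borel–Cantelli lemma and let $\epsilon\to0$.

*Necessity in (b).* By (a), we may assume $r_j\to0$. Suppose that $\sum p_j=\infty$, where $p_j=\exp(-\epsilon/r_j)$. Let $n(j)$ attain the maximum which defines $r_j$, and put $m(j)=m_{n(j)}$. Fix $\tau\in(0,\frac12]$ with $\tau^2\le\epsilon$. For large $j$, let $G_j$ be the distribution $G_\tau$ of Lemma 7.1 with $N=m(j)$. Put $\delta=c_0\tau/2$ and

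$$A_j=\{D_{m(j)n(j)}\ge\delta\}.$$

We show that infinitely many $A_j$ occur, with probability 1.

The $m(j)$-fold convolutions of $G_j$ and $F$ are at least $2\delta$ apart. So if all the observations came from $G_j$, Theorem 2.1(a) would bound the probability of $A_j^c$ by $\exp\{-\delta^2/(4r_j)\}$ for large $j$.

Fix a positive integer $L$ with $2^{1-L}\tau^2<\delta^2/4$. Under $P_j$, let the observations be independent, with law $G_j$ for $n(j-L)<i\le n(j)$ and law $F$ otherwise. Note that $n(j-L)\le2^{1-L}n(j)$. Change the law of the first $n(j-L)$ observations from $G_j$ to $F$, using the Schwarz inequality and Lemma 7.1(c). The result is

$$P_j(A_j^c)^2\le\exp\{(2^{1-L}\tau^2-\delta^2/4)/r_j\}\to0.\tag{3.2}$$

Confine $j$ to a residue class modulo $L$ on which $\sum p_j$ diverges. The likelihood ratios $\Lambda_j=dP_j/dP$ then involve disjoint sets of observations. Under $P$ they are independent, with mean 1 and $E\Lambda_j^2\le\exp(\tau^2/r_j)\le1/p_j$.

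For a finite set $J$ of such indices, put $\sigma=\sum_Jp_j$ and $\Lambda=\sigma^{-1}\sum_Jp_j\Lambda_j$. Then $\operatorname{Var}\Lambda\le1/\sigma$, and

$$P\Big(\bigcup_JA_j\Big)\ge E\Big\{\Lambda;\bigcup_JA_j\Big\}-E|\Lambda-1|\ge\min_JP_j(A_j)-\sigma^{-1/2}.$$

The set $J$ can be taken arbitrarily far out, with $\sigma$ arbitrarily large. By (3.2), $P(\bigcup_{j\ge j_0}A_j)=1$ for every $j_0$. □

**4. Bootstrapping the pivots.** In this section $F$ is nondegenerate and has a finite mean $\mu$. The errors for the centered and studentized pivots are

$$\Delta_{mn}=\sup_x\big|P^*\{\sqrt m(\mu_m^*-\mu_n)\le x\}-P\{\sqrt m(\mu_m-\mu)\le x\}\big|,$$

$$\Delta_{mn}'=\sup_x\big|P^*\{\sqrt m(\mu_m^*-\mu_n)\le xs_m^*\}-P\{\sqrt m(\mu_m-\mu)\le xs_m\}\big|.$$

Neither depends on the choice of $\sqrt m$ as norming constant. For a finite variance, the theorem of Bickel and Freedman makes both tend to 0 almost surely. The next result gives the exact price of a lower moment.

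THEOREM 4.1. *Let $1<p<2$ and $m_n\to\infty$.*

(a) *If $m_n=O(n^{2-2/p})$, then $\Delta_{m_nn}\to0$ and $\Delta_{m_nn}'\to0$ almost surely, for every nondegenerate $F$ with $E|X_1|^p<\infty$.*

(b) *Otherwise, there is such an $F$ for which $\Delta_{m_nn}$ does not tend to 0, even in probability.*

For a particular $F$, much larger resamples may be allowed. Let $Y=X_1-a$, where $a$ is a median of $F$, and consider the condition

$$\limsup_{x\to\infty}\frac{xE\{|Y|;|Y|>x\}}{E\{Y^2;|Y|\le x\}}<\infty.\tag{4.1}$$

This holds when the variance is finite, and in the domain of attraction of any stable law of index greater than 1. It requires neither regular variation nor a balance between the two tails.

THEOREM 4.2. *Suppose $F$ is nondegenerate, with a finite mean.*

(a) *Condition (4.1) is necessary and sufficient for $\Delta_{m_nn}$ to tend to 0 in probability along every sequence with $m_n\to\infty$ and $m_n/n\to0$.*

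(b) *Under (4.1), $\Delta_{m_nn}'\to0$ in probability along the same sequences. Moreover, there is a $\beta>0$, depending on $F$, such that*

$$E\Delta_{mn}\le C_F\{(m/n)^{\beta/4}+m^{-1/2}\},$$

*and both errors tend to 0 almost surely if $m_n\to\infty$ and $m_n=O\{n/(\log n)^{3/\beta}\}$.*

The proofs begin by separating the resampling error from the centering error. Put

$$T_m=m(\mu_m-\mu),\qquad R_m=\sqrt m\,s_m,\qquad\xi=m|\mu_n-\mu|,$$

$$\omega_m(r)=\sup_xP\{x<T_m\le x+r\},\qquad\omega_m'(r)=\sup_xP\{|T_m-xR_m|\le r\}.$$

Translating $F^{(m)}$ by $\pm r$ moves it a distance $\omega_m(r)$. Therefore

$$|\Delta_{mn}-\omega_m(\xi)|\le D_{mn}.\tag{4.2}$$

For the $t$-statistic, let $\mathcal A_0$ consist of the unions and the intersections of two plane sets of the form $\{a_0+a_1y_1+a_2y_1^2+a_3y_2\ge0\}$. These polynomials form a four-dimensional space which is invariant under translation. So $\mathcal A_0$ is closed under translation and has finite Vapnik–Chervonenkis dimension. The sets with rational coefficients serve as the countable subclass: raise $a_0$ by about $1/j$, and approximate the other coefficients to within $1/j^2$. Thus $\mathcal A_0$ is admissible. Let $D_{mn}'$ be $D_{mn}(\mathcal A_0)$ for the vectors $(X_i,X_i^2)$.

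If $(y_1,y_2)$ is the sum of $m$ such vectors, the event $\sqrt m(\mu_m-\theta)\le xs_m$ reads

$$y_1-m\theta\le x(y_2-y_1^2/m)^{1/2}.$$

Separate the cases $x\ge0$ and $x<0$, and square. On the region $y_2\ge y_1^2/m$, which carries all such sums, the event agrees with a member of $\mathcal A_0$. Its bootstrap and true probabilities thus differ by at most $D_{mn}'$, for all $\theta$ and $x$ at once. Take $\theta=\mu_n$, and then move $\theta$ to $\mu$ in the true probability. This gives

$$\Delta_{mn}'\le D_{mn}'+\omega_m'(\xi).\tag{4.3}$$

By Theorem 2.2 and the sufficiency argument of Section 3, both $D_{m_nn}$ and $D_{m_nn}'$ tend to 0 in probability when $m_n/n\to0$, and almost surely under (3.1).

Translate $F$ so that $a=0$, write $X$ for $X_1$, and put

$$u(x)=E\min(1,X^2/x^2),\qquad x>0.$$

This function is positive, continuous and nonincreasing, and it tends to 0. Let $\tilde u$ be the same function for $X_1-X_2$. The weak symmetrization inequality gives $\tilde u\ge u/2$. The inequality of Esseen (1968) states that $\omega_m(r)\le C\{m\tilde u(r)\}^{-1/2}$, so

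$$\omega_m(r)\le C\{mu(r)\}^{-1/2}.\tag{4.4}$$

PROOF OF THEOREM 4.1. Part (b) is Counter-example 1 below. In part (a), condition (3.1) holds. The Marcinkiewicz–Zygmund strong law gives $\mu_n-\mu=o(n^{1/p-1})$ almost surely, and hence $\xi=o(\sqrt m)$ almost surely for $m=m_n$. By (4.2) and (4.3), it suffices to show that $\omega_m(r)$ and $\omega_m'(r)$ vanish as $m\to\infty$ and $r/\sqrt m\to0$.

For the first, $\omega_m(r)\le(1+r)\omega_m(1)\le C_F(1+r)m^{-1/2}$ by (4.4). For the second, use Lemma 7.2 with $k=1$ and $K=m$. Since $F$ is nondegenerate, $b$, $d$ and $\pi$ can be taken to be positive constants. The first term of the bound tends to 0. So does the second, because $T_m/m\to0$, while $R_m^2/m$ tends almost surely to the variance, which is positive or infinite. □

PROOF OF THEOREM 4.2, *Sufficiency and the rate.* Put

$$V(x)=E\{X^2;|X|\le x\},\qquad W(x)=E\min(X^2/x,|X|)=\int_x^\infty V(y)y^{-2}\,dy.$$

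Always $V(x)/x\le xu(x)\le W(x)$. By (4.1), there are $\beta\in(0,1]$ and $x_0>0$ such that $V(x)/x\ge\beta W(x)$ for $x\ge x_0$. In that range $W'(x)\le-\beta W(x)/x$ almost everywhere. So

$$\beta W(x)\le xu(x)\le W(x),\qquad W(y)\le(x/y)^\beta W(x),\qquad x_0\le x\le y.\tag{4.5}$$

For large $m$, choose $\ell_m\ge x_0$ with $mu(\ell_m)=1$. Since $x^2u(x)$ is nondecreasing, $\ell_n\ge(n/m)^{1/2}\ell_m$ for $n\ge m$. Truncation at $\ell_n$ gives

$$E|T_n|\le\{nV(\ell_n)\}^{1/2}+2nW(\ell_n)\le\ell_n+2nW(\ell_n)\le3nW(\ell_n).$$

Consequently, for $n\ge m$,

$$E|\mu_n-\mu|\le3(m/n)^{\beta/2}W(\ell_m)\le(3/\beta)(m/n)^{\beta/2}\ell_m/m.\tag{4.6}$$

Next, (4.5) shows that

$$mu(r)\ge\beta mW(\ell_m)/r\ge\beta\ell_m/r\qquad\text{for }x_0\le r\le\ell_m.\tag{4.7}$$

Insert this in (4.4), and use $\omega_m(r)\le\omega_m(x_0)$ for $r<x_0$. For all $r\ge0$,

$$\omega_m(r)\le C_F\{(r/\ell_m)^{1/2}+m^{-1/2}\}.\tag{4.8}$$

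The bound on $E\Delta_{mn}$ follows from (4.2), (4.6), (4.8), Jensen's inequality and Theorem 2.1(a). It is trivial for bounded $m$ and for $m>n$. Sufficiency in (a) follows.

*The $t$-statistic.* By (4.6), $\xi/\ell_m\to0$ in probability. In view of (4.3), it is enough to prove that

$$\omega_m'(r)\to0\qquad\text{as }m\to\infty\text{ and }r/\ell_m\to0.\tag{4.9}$$

By (4.6), $T_m/\ell_m$ is bounded in probability. The same is true of $\ell_m/R_m$. Indeed, for fixed $\epsilon\in(0,1)$,

$$\frac{2R_m^2}{(\epsilon\ell_m)^2}\ge\sum_{i\le m/2}\min\Big\{1,\frac{(X_{2i}-X_{2i-1})^2}{(\epsilon\ell_m)^2}\Big\}.$$

For large $m$, the sum has mean at least $\beta/(6\epsilon)$ by (4.7), and its variance is at most its mean. Chebyshev's inequality gives $P\{R_m<\epsilon\ell_m\}\le24\epsilon/\beta$.

Fix $K$, and use Lemma 7.2 with $k=\lfloor m/K\rfloor$. By (4.8), if $d$ is a small enough multiple of $\ell_k$ and $m$ is large, two independent block sums differ by less than $d$ with probability at most $1/4$. The Marcinkiewicz–Zygmund inequality and (4.6) give

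$$E\Big\{\sum_{i\le k}(X_i-\mu)^2\Big\}^{1/2}\le CE|T_k|\le C_F\ell_k.$$

So the lemma applies with $\pi=1/2$ and with $b$ a large enough multiple of $\ell_k^2$. Neither multiple depends on $K$.

Now (4.7) gives $\ell_k\ge\beta k\ell_m/m$, so $r/d\to0$. Also $b/d\le C_F\ell_mK^{-1/2}$. Thus the first term in the lemma tends to $(2/K)^{1/2}$. The upper limit of the second term tends to 0 as $K\to\infty$, since $T_m/\ell_m$ and $\ell_m/R_m$ are bounded in probability. This proves (4.9).

*Almost sure convergence.* The stated sequences satisfy (3.1). By (4.8) and (4.9), it suffices to show that $\xi/\ell_{m_n}\to0$ almost surely. Let $m_0$ be the largest $m_n$ for $2^j\le n<2^{j+1}$, with $j$ large. In that range $\ell_{m_n}/m_n\ge\beta W(\ell_{m_0})$. Apply the maximal inequality to the reversed martingale $\mu_n-\mu$, and then use (4.6). The chance that $\xi/\ell_{m_n}>\epsilon$ somewhere in the range is at most

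$$\frac{E|\mu_{2^j}-\mu|}{\epsilon\beta W(\ell_{m_0})}\le\frac3{\epsilon\beta}\Big(\frac{m_0}{2^j}\Big)^{\beta/2}=O(j^{-3/2}).$$

These bounds are summable.

*Necessity.* Assume consistency along every sequence described in (a). We claim that for some integer $\lambda\ge2$,

$$u(\lambda x)\le u(x)/(2\lambda)\qquad\text{for all large }x.\tag{4.10}$$

If not, then for each $i\ge2$ there are arbitrarily large $x_i$ with $u(ix_i)>u(x_i)/(2i)$. Choose them so that the integers $m=m(i)=\lfloor1/\{16u(x_i)\}\rfloor$ are positive and strictly increasing. Put $n=n(i)=i\,m(i)$. Then

$$1/32\le mu(x_i)\le1/16,\qquad nu(ix_i)\ge1/64.\tag{4.11}$$

These pairs belong to a sequence of the permitted kind; take $m_n=\lceil\sqrt n\rceil$ at the other $n$. By (4.2), $\omega_m(\xi)\to0$ in probability.

Truncation at $\pm x_i$ and Chebyshev's inequality put $T_m$ in a nonrandom interval of length $2x_i$ with probability at least $7/8$. Hence $\omega_m(\delta x_i)\ge\frac78(1+2/\delta)^{-1}$ for each $\delta>0$. It follows that $\xi/x_i=|T_n|/(ix_i)\to0$ in probability.

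Let $\chi$ be the characteristic function of $X_1-X_2$, so $0\le\chi\le1$. Then $\chi\{t/(ix_i)\}^n\to1$, and therefore $n[1-\chi\{t/(ix_i)\}]\to0$, uniformly for $0\le t\le1$. Integrate in $t$, and use $1-y^{-1}\sin y\ge c\min(1,y^2)$. The result is $n\tilde u(ix_i)\to0$, contrary to (4.11). This proves (4.10).

For large $x$, (4.10) gives

$$E\{|X|;|X|>x\}\le\sum_{j\ge0}\lambda^{j+1}x\,u(\lambda^jx)\le2\lambda xu(x).$$

It also gives $2u(x)\le u(x/\lambda)\le\lambda^2V(x)/x^2+u(x)$, so $x^2u(x)\le\lambda^2V(x)$. The ratio in (4.1) is therefore eventually at most $2\lambda^3$. □

**5. Counter-examples.** By (4.2), when $m/n\to0$ the centered bootstrap can fail only through its centering. The first two examples show such failures. The third shows why Proposition 2.1 needs a condition on the class of sets.

*Counter-example 1: a finite $p$th moment and too large a resample.* Let $1<p<2$. Suppose $m_n\to\infty$ and $m_n/n^{2-2/p}$ is unbounded. Write $m=m_n$ and $M=\max(m,n)$. Then $M^{p-1}m^{-p/2}\to0$ along a subsequence, whether $m\le n$ or $m>n$.

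Start with $x_0=a_0=1$. At stage $j\ge1$, choose $n=n(j)$ in that subsequence, and put

$$a_j=1/(100M),\qquad x_j=2000\,x_{j-1}Mm^{-1/2}.$$

Since $a_jx_j^p=(2000x_{j-1})^pM^{p-1}m^{-p/2}/100$, the $n(j)$ can be made to increase so fast that $a_jx_j^p\le2^{-j}$ and $a_j\le a_{j-1}/2$. Let $F$ have mass $a_j$ at $x_j$ for $j\ge1$, and its remaining mass at 0. Then $F$ is nondegenerate and has a finite $p$th moment. Also $P\{X_1>x_{j-1}\}\le1/(50M)$.

Take $n=n(j)$. With probability at least $0.98$, all $n$ observations lie in $[0,x_{j-1}]$. In that case Chebyshev's inequality gives

$$P^*\{\sqrt m(\mu_m^*-\mu_n)\le-10x_{j-1}\}\le0.01.$$

On the other hand, the variables $X_i1\{X_i\le x_{j-1}\}$ have mean at most $\mu-a_jx_j=\mu-20x_{j-1}m^{-1/2}$, and variance at most $x_{j-1}^2$. They agree with $X_i$ for all $i\le m$ with probability at least $0.98$. So

$$P\{\sqrt m(\mu_m-\mu)\le-10x_{j-1}\}\ge0.97.$$

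Thus $P\{\Delta_{mn}\ge0.96\}\ge0.98$ at every $n(j)$. This proves Theorem 4.1(b).

*Counter-example 2: all moments below the second.* Let $x_j=\exp(j!)$. Let $F$ be symmetric, with $P\{|X_1|=x_j\}=j!/x_j^2$ for $j\ge1$ and the remaining mass at 0. Then $E|X_1|^p<\infty$ for every $p\in(0,2)$. At $x=x_j/2$, with $j\ge2$, the numerator in (4.1) is at least $j!/2$, and the denominator is at most $2(j-1)!$. By Theorem 4.2, the centered bootstrap fails along some sequence with $m_n\to\infty$ and $m_n=o(n)$.

*Counter-example 3: a single orthant in high dimension.* Let $F$ be uniform on the $k$ coordinate vectors of $R^k$. Let $A$ be the set where every coordinate is at most 1. A repeated draw takes the sum out of $A$, so

$$F^{(m)}(A)\ge1-m^2/(2k),\qquad F_n^{(m)}(A)\le\exp\{-m(m-1)/(2n)\}.$$

Take $k=m^3$, with $m^2/n\to\infty$ and $m/n\to0$. The bootstrap error on this one set tends to 1. By Hoeffding's blocks, $U_{mn}(A)-F^{(m)}(A)$ still tends to 0 in probability.

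**6. Other work.** For $m=n$, Singh (1981) obtained rates under moment conditions. Athreya (1987) showed that the bootstrap fails in stable domains of attraction of index below 2. Giné and Zinn (1989) found necessary conditions for the mean, and Mason and Shao (2001) did so for the $t$-statistic. Section 4 adds no positive result for $m$ of order $n$ or larger, where the theorem of Bickel and Freedman continues to apply.

Arcones and Giné (1989) treated $F$ in the domain of attraction of a stable law, with suitable centering. They proved consistency in probability for $m_n=o(n)$, and almost sure consistency for regular sequences with $m_n=o(n/\log\log n)$. The iterated logarithm in this problem comes from their work. Theorem 3.1 needs no domain of attraction and no regularity, and its condition is necessary for each nondegenerate $F$. Triangular arrays and semistable limits were studied by Cuesta-Albertos and Matrán (1998), del Barrio, Janssen and Matrán (2009), and del Barrio, Janssen and Pauly (2013). These are limit theorems for particular classes of laws, whereas Theorem 2.1(a) holds for all laws and sample sizes.

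Hall and LePage (1996) showed that the studentized mean can be bootstrapped outside all domains of attraction, under conditions on the tails. The consistency statements in Theorem 4.2(b) are of the same kind, and no priority is claimed where they overlap. The contributions of Section 4 are the necessity of (4.1), the rate, and Theorem 4.1, which assumes no regularity of the tails.

Politis and Romano (1994) proved that sampling without replacement works very generally for $m=o(n)$, and Romano and Shaikh (2012) gave versions which are uniform in $F$. The treatment of $U_{mn}$ by Hoeffding's blocks in Section 2 is the standard one from that theory. Such results carry over to the bootstrap when $m^2/n\to0$, by the bound of Freedman (1977), or when the population has boundedly many values, by that of Diaconis and Freedman (1980). Bickel, Götze and van Zwet (1997) reach $m=o(n)$ under the hypothesis that ties have little effect on the statistic. Proposition 2.1 proves a statement of that type for every population and every admissible class.

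The interchange of blocks in that proposition adapts the symmetrization of Vapnik and Chervonenkis (1971). Theorem 2.1(c) is Le Cam's two-point argument, and (3.1) has the form of Prokhorov's criterion for the strong law. The antichain argument in Lemma 7.2 is that of Erdős (1945). The two results of Marcinkiewicz and Zygmund used in Section 4 may be found in Chow and Teicher (1997).

**7. Mathematical appendix.** The first lemma supplies the lower bounds of Sections 2 and 3. It finds a small perturbation of an arbitrary $F$ which has a definite effect on the sum. Put $c_0=1/2560$.

LEMMA 7.1. *Let $F$ be a distribution on the line and $N=\min(m,n)$, with $qN\ge1$. There is a function $g$, depending only on $F$ and $N$, with*

$$\int g\,dF=0,\qquad\int g^2\,dF\le1/(16N),\qquad|g|\le5/4,$$

*for which the following hold. Here $0\le\tau\le\frac12$, the distribution $G_\tau$ has density $1+\tau g$ with respect to $F$, and $E_\tau$ refers to observations from $G_\tau$.*

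(a) *For some continuous nondecreasing $\phi$ with values in $[0,1]$, the polynomial $f(\tau)=E_\tau\int\phi\,dF_n^{(m)}$ satisfies $f'\ge c_0$ on $[0,\frac12]$.*

(b) *If $m\le n$, then $\|G_\tau^{(m)}-F^{(m)}\|\ge c_0\tau$.*

(c) *Both $\int(dG_\tau/dF)^2\,dF$ and $\int(dF/dG_\tau)^2\,dG_\tau$ are at most $\exp(\tau^2/N)$.*

PROOF. Translate $F$ so that 0 is a median. Let $h(y)$ be $y/\ell$ clipped to $[-1,1]$. As $\ell$ runs over $(0,\infty)$, the integral $\int h^2\,dF$ passes continuously from $P\{X_1\ne0\}\ge1/N$ to 0. Choose $\ell$ to make it $1/(16N)$. Put $\bar h=\int h\,dF$ and $g=h-\bar h$.

Each of the sets $\{h>0\}$ and $\{h<0\}$ has probability at most $1/2$. So the Schwarz inequality gives $\bar h^2\le\frac12\int h^2\,dF$. Hence $|g|\le5/4$, and

$$1/(32N)\le\int g^2\,dF\le1/(16N).\tag{7.1}$$

The density $1+\tau g$ lies between $3/8$ and 2. Claim (c) follows from this and the identity $(1+y)^{-1}=1-y+y^2/(1+y)$. We also have

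$$G_\tau\{|y|>\ell\}\le E_\tau h(X_1)^2\le1/(8N),\qquad|E_\tau h(X_1)-\bar h|\le1/(32N).\tag{7.2}$$

*Claim (a).* Put $\lambda=m/N=\max(1,m/n)$ and $z=m\ell\bar h$. Let $\phi$ rise linearly from 0 to 1 on $[z-20\lambda\ell,\,z+20\lambda\ell]$, and be constant on either side. Let $w_i$ be the number of times that index $i$ is resampled. Then $f(\tau)=E_\tau\phi(\sum w_iX_i)$, the expectation now including the $w_i$. Differentiation and symmetry give

$$f'(\tau)=n\int\psi g\,dF,\qquad\text{where}\quad\psi(y)=E_\tau\phi\Big(w_1y+\sum_{i\ge2}w_iX_i\Big).$$

The function $\psi$ is nondecreasing. Let $\Gamma$ be the event that $w_1\ell+|\sum_{i\ge2}w_iX_i-z|\le20\lambda\ell$, and let $I$ be the first index drawn. For $-\ell\le y<y'\le\ell$,

$$\psi(y')-\psi(y)\ge\frac{y'-y}{40\lambda\ell}E_\tau(w_1;\Gamma)=\frac{h(y')-h(y)}{40\lambda}\cdot\frac mn\,P_\tau(\Gamma\mid I=1).\tag{7.3}$$

Given $I=1$, let $w_i'$ count the other $m-1$ draws. At most $N$ of the $w_i'$ are positive. By (7.2), the corresponding $X_i$ all lie in $[-\ell,\ell]$, except with probability $1/8$. When they do, the left side of the inequality defining $\Gamma$ is at most $\ell$ times

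$$1+2w_1'+\Big|\sum_{i=1}^nw_i'\{h(X_i)-E_\tau h(X_1)\}\Big|+|(m-1)E_\tau h(X_1)-m\bar h|.$$

By (7.2), the expectation of this expression is at most

$$1+2\lambda+\Big(\frac{m+m^2/n}{8N}\Big)^{1/2}+1+\frac\lambda{32}\le5\lambda.$$

Markov's inequality now gives $P_\tau(\Gamma\mid I=1)\ge1-\frac18-\frac14>\frac12$.

By (7.3), $\psi-Nh/(80n)$ is nondecreasing on $[-\ell,\ell]$, and therefore on the whole line. Two nondecreasing functions of one variable have nonnegative covariance. So (7.1) gives

$$f'(\tau)\ge\frac N{80}\int g^2\,dF\ge c_0.$$

*Claim (b).* For $n\ge m$, neither $g$ nor $\phi$ depends on $n$. By (a), $f(\tau)-f(0)\ge c_0\tau$. Keep $m$ fixed and let $n\to\infty$. Theorem 2.1(a) gives $\int\phi\,d(G_\tau^{(m)}-F^{(m)})\ge c_0\tau$. Now integrate by parts. □

The second lemma bounds the concentration of the $t$-statistic. The notation $T_m$, $R_m$ and $\omega_m'$ is that of Section 4.

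LEMMA 7.2. *Let $Y_i=X_i-\mu$. Let $k$ and $K$ be positive integers with $kK\le m$, and let $b,d,\pi$ be positive. Suppose that, with probability at least $\pi$,*

$$\Big|\sum_{i\le k}(Y_i-Y_{k+i})\Big|\ge d\quad\text{and}\quad\Big|\sum_{i\le k}(Y_i^2-Y_{k+i}^2)\Big|\le b.\tag{7.4}$$

*Then for $r\ge0$,*

$$\omega_m'(r)\le\frac{1+4r/d}{(\pi K)^{1/2}}+P\{2(|T_m|+r)(b/d+|T_m|/m)\ge R_m^2\}.$$

PROOF. Fix $x$, and drop the subscript $m$. Let $\Gamma$ be the event that $|T-xR|\le r$ and $2(|T|+r)(b/d+|T|/m)<R^2$. On $\Gamma$ we have $R>0$ and $|x|R\le|T|+r$, so

$$|x|(b/d+|T|/m)\le R/2.\tag{7.5}$$

It suffices to bound $P(\Gamma)$ by the first term.

Cut the sample into $K$ blocks of size $k$ and a remainder. Generate each block by drawing two independent versions and choosing one with a fair coin. Call a block good if its versions satisfy (7.4). Label the versions of a good block 0 and 1, with 1 having the larger sum. Condition on everything except the labels chosen in the good blocks. If there are $B$ good blocks, these labels are uniform on $\{0,1\}^B$.

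Take two label vectors in $\Gamma$, the second obtained from the first by changing $j$ zeros to ones. Let $(T,R)$ and $(T',R')$ be the corresponding values. Then $T'-T\ge jd$. Since $R^2=\sum Y_i^2-T^2/m$,

$$|R'^2-R^2|\le(T'-T)\{b/d+(|T|+|T'|)/m\}.$$

Multiply by $|x|/(R+R')$, and use (7.5) at both vectors. This gives $|x|\,|R'-R|\le(T'-T)/2$. Hence

$$2r\ge(T'-xR')-(T-xR)\ge jd/2.$$

So no chain in $\Gamma$ has more than $1+4r/d$ members, and $\Gamma$ is a union of at most that many antichains. By Sperner's theorem, an antichain has probability at most $2^{-B}\binom B{\lfloor B/2\rfloor}\le(B+1)^{-1/2}$. Finally, $B$ is binomial with $K$ trials and success probability at least $\pi$, so $E(B+1)^{-1}\le1/(\pi K)$. Jensen's inequality finishes the proof. □

## REFERENCES

ARCONES, M. A. and GINÉ, E. (1989). The bootstrap of the mean with arbitrary bootstrap sample size. *Ann. Inst. H. Poincaré Probab. Statist.* **25** 457–481.

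ATHREYA, K. B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* **15** 724–731.

BICKEL, P. J. and FREEDMAN, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* **9** 1196–1217.

BICKEL, P. J., GÖTZE, F. and VAN ZWET, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. *Statist. Sinica* **7** 1–31.

CHOW, Y. S. and TEICHER, H. (1997). *Probability Theory*, 3rd ed. Springer, New York.

CUESTA-ALBERTOS, J. A. and MATRÁN, C. (1998). The asymptotic distribution of the bootstrap sample mean of an infinitesimal array. *Ann. Inst. H. Poincaré Probab. Statist.* **34** 23–48.

DEL BARRIO, E., JANSSEN, A. and MATRÁN, C. (2009). On the low intensity bootstrap for triangular arrays of independent identically distributed random variables. *TEST* **18** 283–301.

DEL BARRIO, E., JANSSEN, A. and PAULY, M. (2013). The $m(n)$ out of $k(n)$ bootstrap for partial sums of St. Petersburg type games. *Electron. Commun. Probab.* **18**, no. 91, 1–10.

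DEVROYE, L. and LUGOSI, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

DIACONIS, P. and FREEDMAN, D. (1980). Finite exchangeable sequences. *Ann. Probab.* **8** 745–764.

EFRON, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* **7** 1–26.

ERDŐS, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* **51** 898–902.

ESSEEN, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. verw. Gebiete* **9** 290–308.

FREEDMAN, D. (1977). A remark on the difference between sampling with and without replacement. *J. Amer. Statist. Assoc.* **72** 681.

GINÉ, E. and ZINN, J. (1989). Necessary conditions for the bootstrap of the mean. *Ann. Statist.* **17** 684–691.

HALL, P. and LEPAGE, R. (1996). On bootstrap estimation of the distribution of the Studentized mean. *Ann. Inst. Statist. Math.* **48** 403–421.

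HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

MASON, D. M. and SHAO, Q.-M. (2001). Bootstrapping the Student $t$-statistic. *Ann. Probab.* **29** 1435–1450.

MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* 148–188. Cambridge Univ. Press.

POLITIS, D. N. and ROMANO, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* **22** 2031–2050.

ROMANO, J. P. and SHAIKH, A. M. (2012). On the uniform asymptotic validity of subsampling and the bootstrap. *Ann. Statist.* **40** 2798–2822.

SINGH, K. (1981). On the asymptotic accuracy of Efron's bootstrap. *Ann. Statist.* **9** 1187–1195.

VAPNIK, V. N. and CHERVONENKIS, A. YA. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.
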